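# The depth of the von Neumann–Morgenstern stable set in matching markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a one-to-one matching market with strict preferences, the von Neumann–Morgenstern (vNM) stable set grows out of the core in rounds. Each round admits a matching if everything that dominates it is dominated by a matching admitted earlier. We call the number of rounds the depth of the market.

With $n\ge 3$ agents on each side, the largest possible depth is exactly $n-2$. With complete, independent and uniformly random preference lists, the depth has order $\sqrt n$: it is at least $c\sqrt n$ with probability tending to one, and its expectation is at most $C\sqrt n$.

Both results rest on a description of each round by the cycles of two envy digraphs. They contradict a recent claim that amounts to depth at most one. We also give a counterexample to the characterization of the stable set derived from that claim.

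## 1 Introduction

This paper asks how far the vNM stable set of a one-to-one matching market with strict preferences lies from its core. Core matchings belong to the stable set because nothing dominates them. Any other member belongs because each matching that dominates it is dominated in turn by a member. These justifications can be arranged in rounds, beginning with the core, so that each round relies only on earlier ones. The number of rounds, which we call the *depth*, measures how long a chain of objections and counter-objections is needed to justify the whole set.

The question comes from Lucero Quevedo, Manasero, Neme and Oviedo (2026). They state that the stable set is the core of a profile $P^\star$ obtained from two explicit reductions. Their proof uses a lemma by which any matching that dominates a member of this set is dominated by a matching in the original core. Together, these statements say that one round always suffices.

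We show that it does not, and determine how many rounds are needed. With $n\ge3$ agents on each side, the largest depth is exactly $n-2$ (Theorem 1). Our main result is that large depth is also typical: in a uniformly random market with complete lists, the depth has order $\sqrt n$ (Theorem 2). In particular, the probability that any fixed number of rounds suffices tends to zero. Example 1 shows separately that the core of $P^\star$ can differ from the stable set.

The order $\sqrt n$ comes from a birthday effect. As firms trade up, some workers cease to be envied. Their partners can no longer trade, but they can still block the trades of others, and it takes a new round to discount these objections. A random search for trades meets such a newly stranded firm after about $\sqrt n$ steps, and it spends about $n$ steps in the range where stranded firms are common.

### Related literature

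Ehlers (2007) described the structure of vNM stable sets in one-to-one markets, and Wako (2010) proved existence and uniqueness. The iteration we study leads to the supercore of Roth (1976). It was used in matching by Wako and by Ehlers and Morrill (2020). Faenza and Zhang (2022) compute, in linear time, a subprofile whose core is the stable set. As far as we know, neither the exact worst case nor the typical number of rounds has been determined.

A second strand concerns the efficiency-adjusted deferred acceptance (EADA) mechanism of Kesten (2010). With full consent, its outcome is the firm-optimal member of the stable set (Bando, 2014; Ehlers and Morrill, 2020). The versions of Bando and of Tang and Yu (2014) settle at least one firm per round, and the upper bound in Theorem 1 refines this idea. Ortega et al. (2024) use the cycles of the envy digraph to identify the agents who can gain over deferred acceptance. That digraph governs the first of our rounds.

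On the probabilistic side, we reveal preferences gradually, as in Knuth, Motwani and Pittel (1990) and Ashlagi, Kanoria and Leshno (2017). The process we analyze is the rotate-and-remove algorithm of Wako and of Faenza and Zhang. The closest analogue of Theorem 2 is due to Frieze and Pittel (1995), who show that top trading cycles takes order $\sqrt n$ rounds in a random housing market. There an agent leaves after one trade. Here agents trade repeatedly, and one round can contain many successive trades.

Section 2 presents the model. Section 3 describes the rounds and settles the worst case. Section 4 treats random markets, and Section 5 concludes. The Appendix proves the auxiliary results.

## 2 Model and preliminaries

A market $P$ has finite sets $F$ of firms and $W$ of workers. Each agent $a$ has a strict preference $P_a$, written as a list of acceptable partners, with weak version $R_a$. Let $E$ be the set of mutually acceptable pairs. We consider only individually rational matchings and view them as subsets of $E$.

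A pair **blocks** $\nu$ if its members prefer each other to their assignments under $\nu$. A matching **dominates** $\nu$ if it contains a pair that blocks $\nu$. For a set $X$ of matchings, $U(X)$ is the set of matchings that no member of $X$ dominates. A **vNM stable set** is a set $V$ with $U(V)=V$. There is exactly one (Wako, 2010), and we denote it by $V$. A pair is **legal** if some member of $V$ contains it.

We identify a **subprofile** with a set $H\subseteq E$. Its **core** $C(H)$ consists of the matchings in $H$ that no pair of $H$ blocks, and the pairs of these matchings are **stable in $H$**. The core has a firm-optimal and a worker-optimal member. We write $\mu\ge\nu$ if every firm weakly prefers $\mu$ to $\nu$.

**Definition 1.** Let $C_0=C(E)$ and $C_{k+1}=U(U(C_k))$. The **depth** $d(P)$ is the least $k$ with $C_k=V$.

Since $U$ reverses inclusions, induction gives
$$C_k\subseteq C_{k+1}\subseteq V\subseteq U(C_{k+1})\subseteq U(C_k).$$

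Let $\mu\in C(H)$. A pair $(f,w)\in H$ with $w\,P_f\,\mu(f)$ is an **envy pair**, and we say that $f$ **envies** $w$. By stability, $w$ is matched. The **envy digraph** has vertex set $F$ and an arc $f\to\mu(w)$ for each envy pair. The pair is **cyclic** if its arc lies on a directed cycle. Exchanging the two sides gives the **workers' envy digraph**.

A **rotation** is a cyclic sequence of distinct firms $f_1,\dots,f_r$ in which $f_{i+1}$ is the envier of $\mu(f_i)$ whom she likes best. Its **length** is $r$, and **eliminating** it gives $\mu(f_i)$ to $f_{i+1}$ for every $i$. We use two classical facts (Irving and Leather, 1986; Gusfield and Irving, 1989). Eliminating a rotation yields a member of $C(H)$, and $\mu$ has a rotation if and only if it is not firm-optimal in $C(H)$.

The next lemma appears in Faenza, Stein and Wan (2023) and in Lucero Quevedo et al. (2026).

**Lemma 1 (Decomposition).** *If neither of two matchings dominates the other, their symmetric difference consists of disjoint cycles. On each cycle, all firms prefer one matching and all workers prefer the other.*

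**Remark 1.** Let $\mu\in C(H)$, let $\nu\subseteq H$ be a matching that $\mu$ does not dominate, and let $(f,w)\in\nu\setminus\mu$. By Lemma 1, exactly one of $f$ and $w$ prefers $\nu$ to $\mu$. If it is $f$, then $(f,w)$ is a cyclic envy pair.

**Remark 2.** If $H$ contains all legal pairs, then $C(H)\subseteq U(V)=V$. By Remark 1, every legal envy pair at a member of $C(H)$ is then cyclic.

## 3 The layers of the von Neumann–Morgenstern stable set

### 3.1 Envy cycles and successive subprofiles

Let $H_0=E$, and let $H_{k+1}$ be the set of pairs used by $U(C_k)$. Then $C_k$ is the set of matchings that no pair of $H_k$ blocks. By the inclusions above these matchings lie in $H_k$, so
$$C_k=C(H_k).$$
Let $\mu^k$ and $\mu_W^k$ be the firm-optimal and worker-optimal members of $C_k$. Let $\Gamma_k$ be the envy digraph of $H_k$ at $\mu^k$.

**Proposition 1.** *The set $H_{k+1}$ consists of the pairs stable in $H_k$, the cyclic envy pairs of $\Gamma_k$, and the cyclic pairs of the workers' envy digraph of $H_k$ at $\mu_W^k$.*

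*Proof.* See the Appendix. ∎

In particular, the envy pairs at $\mu^k$ that survive in $H_{k+1}$ are exactly the cyclic ones. Let $A_k$ be the set of firms on cycles of $\Gamma_k$.

**Proposition 2.**

1. *$A_0\ne F$ and $A_{k+1}\subseteq A_k$. If $A_k\ne\emptyset$, then $A_{k+1}\ne A_k$ and $\mu^{k+1}\ne\mu^k$.*
2. *If every pair of $H_k$ is stable in $H_k$, then $C_k=V$.*
3. *If $\mu^k$ and $\mu_W^k$ are the firm-optimal and worker-optimal members of $V$, then $d(P)\le k+1$.*

*Proof.* See the Appendix. ∎

The profile $P^\star$ of Lucero Quevedo et al. deletes two kinds of pairs. The first are certain pairs that an agent ranks strictly between two core partners (their Remark 2). The second are the interrupter pairs removed by EADA, run from each side. The following example shows that this can leave too many pairs.

**Example 1.** Consider the market

| Firms | Workers |
|---|---|
| $P_{f_1}: w_1,w_3,w_2$ | $P_{w_1}: f_2,f_5,f_1$ |
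| $P_{f_2}: w_2,w_1$ | $P_{w_2}: f_1,f_2$ |
| $P_{f_3}: w_3,w_4$ | $P_{w_3}: f_4,f_1,f_3$ |
| $P_{f_4}: w_4,w_3$ | $P_{w_4}: f_3,f_4$ |
| $P_{f_5}: w_1,w_5$ | $P_{w_5}: f_5$ |

The only core matching gives each worker her first choice. Hence there are no pairs of the first kind, and no interrupters when workers propose. When firms propose, the last interrupter pair is $(f_5,w_1)$. Once it is removed there are no rejections, so EADA stops. Thus $P^\star$ deletes only $(f_5,w_1)$.

The cycles of $\Gamma_0$ are $f_1\leftrightarrow f_2$ and $f_3\leftrightarrow f_4$, so $H_1=E\setminus\{(f_5,w_1),(f_1,w_3)\}$. Its core has four matchings and uses every pair of $H_1$, so it equals $V$. One of the four is
$$\{(f_1,w_2),(f_2,w_1),(f_3,w_3),(f_4,w_4),(f_5,w_5)\}.$$
The pair $(f_1,w_3)$ blocks it in $P^\star$. Therefore the core of $P^\star$ is not $V$.

### 3.2 The largest possible depth

**Theorem 1.** *For $n\ge3$, the largest depth of a market with $n$ firms and $n$ workers is $n-2$.*

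*Proof.* **Upper bound.** By Proposition 2, $|A_{n-3}|\le2$. So $\Gamma_{n-3}$ has at most one cycle, and that cycle has length two. If it exists, its two pairs are the only envy pairs at $\mu^{n-3}$ in $H_{n-2}$. They then form a rotation and are stable in $H_{n-2}$. The same holds on the workers' side, and pairs stable in $H_{n-3}$ remain stable. By Propositions 1 and 2, $C_{n-2}=V$.

**Lower bound.** Take the following lists, omitting repeated entries and indices outside $\{1,\dots,n\}$:
$$P_{f_1}: w_1,w_2,\dots,w_n,\qquad P_{f_i}: w_{i-2},w_i,w_{i-1}\quad(i\ge2),\qquad P_{w_j}: f_{j+1},f_{j+2},f_1,f_j.$$
Let $\nu_k$ match $f_1$ with $w_k$, match $f_i$ with $w_{i-1}$ for $2\le i\le k$, and match $f_i$ with $w_i$ for $i>k$.

For $t=0,\dots,n-2$, put $k=n-1-t$. We show by induction that $\nu_k\in C_t$ and that its envy pairs in $H_t$ are exactly
$$(f_1,w_j)\ \ (j<k),\qquad (f_i,w_i)\ \ (2\le i\le k),\qquad (f_i,w_{i-2})\ \ (3\le i\le k+1).$$
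For $t=0$ this list is read off the preferences. None of its pairs blocks $\nu_k$, because $w_j$ has her first choice for $j<k$, and $w_k$ prefers $f_1$ to $f_k$.

Assume the statement for $t$. If $k=1$ there are no envy pairs, so $\mu^t=\nu_1$. Let $k\ge2$. For $2\le i\le k$, the best envier of the partner of $f_i$ is $f_{i+1}$. The only envier of the partner of $f_1$ is $f_k$, and no other worker is envied. Hence there is no rotation, and $\mu^t=\nu_k$.

The digraph $\Gamma_t$ contains the cycle $f_1\to f_2\to\dots\to f_k\to f_1$, and no arc enters $f_{k+1}$. So $H_{t+1}$ keeps every listed pair except $(f_{k+1},w_{k-1})$. The best envier of $w_{k-1}$ is now $f_1$, which makes $(f_1,f_k)$ a rotation. Eliminating it gives $\nu_{k-1}\in C_{t+1}$, with the required envy pairs.

Thus $\mu^{n-3}=\nu_2$ and $\mu^{n-2}=\nu_1$, so $C_{n-3}\ne V$. ∎

For $n=4$, the failure of the one-round claim can be checked directly. The matching $\{(f_1,w_3),(f_2,w_2),(f_3,w_1),(f_4,w_4)\}$ dominates $\nu_1\in V$ through $(f_3,w_1)$. Every firm weakly prefers it to $\mu^0=\nu_3$, so no core matching dominates it.

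## 4 The depth of a random market

Let $P_n$ have $n$ firms and $n$ workers, with complete preference lists drawn independently and uniformly.

**Theorem 2.** *There are constants $c,C>0$ such that $\Pr[d(P_n)\ge c\sqrt n]\to1$ as $n\to\infty$, and $\mathbb E\,d(P_n)\le C\sqrt n$.*

A single round depends on too much of the profile to be analyzed directly. We instead follow a sequential search through $V$ and read the rounds off its course.

### 4.1 Exploring the stable set

Run worker-proposing deferred acceptance, call its proposals **visits**, and let $\mu$ be its outcome. All firms start out **active**. We keep a stack $f_1,\dots,f_h$ of distinct active firms. Whenever it is empty, a uniformly chosen active firm is placed on it.

In one **step**, the **top worker** $w=\mu(f_h)$ visits her remaining firms in order of preference. She stops when an active firm $g$ prefers her to $\mu(g)$. We then say that $g$ **accepts** her and that she **points** at $g$. There are three outcomes.

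- **Dead end.** Nobody accepts her. Then $f_h$ becomes inactive and leaves the stack.
- **Advance.** The firm $g$ is not on the stack. It is placed on top.
- **Rotation, closing at $f_i$.** Here $g=f_i$. Give $w$ to $f_i$, and give $\mu(f_j)$ to $f_{j+1}$ for $i\le j<h$. Remove $f_{i+1},\dots,f_h$ from the stack. Remove $f_i$ too, unless $i>1$ and $f_i$ prefers $\mu(f_{i-1})$ to $w$.

The exploration ends when no firm is active. Each outcome preserves the following invariant.

> **(I)** Each worker has visited an initial segment of her list that includes her partner. An active firm prefers no visitor to its partner, except that $f_i$ prefers $\mu(f_{i-1})$ for $2\le i\le h$. In that case, $f_i$ is the last firm that $\mu(f_{i-1})$ has visited.

**Lemma 2.** *At all times $\mu\in V$, every inactive firm has its best legal partner, and every pair blocking $\mu$ contains an inactive firm. Each rotation step eliminates a rotation of a subprofile containing all legal pairs.*

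*Proof.* See the Appendix. ∎

The **level** of $\nu\in V$ is the least $k$ with $\mu^k\ge\nu$. Within an interval of steps, call a dead end of a worker $x$ **recent** if an earlier rotation of that interval moved some firm from a partner worse than $x$ to $x$ or to a better partner.

**Lemma 3.** *Over an interval with $r$ recent dead ends, the level of $\mu$ rises by at most $r+1$.*

*Proof.* See the Appendix. ∎

The **level of a rotation** is the least $k$ such that each of its firms weakly prefers $\mu^k$ to the partner that the rotation gives it. This level is at most $d(P)$.

**Lemma 4.** *Let a rotation $\rho$ precede a rotation $\rho'$ and share a firm with it. Suppose that the matching produced by $\rho'$ is blocked by a firm $f$ of $\rho$ and a worker $u$ moved by $\rho'$. Then $\rho'$ has a strictly higher level than $\rho$.*

*Proof.* See the Appendix. ∎

### 4.2 Probabilistic estimates

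The history records the steps, the visits, and each firm's ranking of its visitors. Given the history, each worker's unvisited firms are in uniformly random order. The **arrival rank** of a firm's $j$th visitor, that is, her rank among its first $j$ visitors, is uniform on $\{1,\dots,j\}$. All arrival ranks are independent. By (I), an active firm $f$ with $N_f$ visitors accepts the next one with probability $1/(N_f+1)$ or $2/(N_f+1)$.

Let $N=\sum_fN_f$. A worker is **fresh** if she has made at most $n/10$ visits, and **tired** if she has made more than $n/2$.

Fix a sufficiently small constant $\delta_0$ and let $n$ be large. A **scale** is a number $\delta=\delta_02^{-i}\ge1/\log^2n$, where $i\ge0$ is an integer. Its **window** consists of the steps that start with $\delta n^2\le N\le3\delta n^2$. In estimates for a window, the implied constants are absolute.

**Lemma 5.** *With probability $1-O(1/n)$, deferred acceptance makes at most $3n\log n$ visits, and the following hold between steps for every scale $\delta$.*

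- **(R1)** *Every firm has $N_f\ge\delta n/4$ if $N\ge\delta n^2$, and $N_f+1\le13\delta n$ if $N\le3\delta n^2$.*
- **(R2)** *If $N\le3\delta n^2$, at most $\delta^{20}n$ workers are not fresh. For the smallest scale, at most $\sqrt n$ are not fresh.*
- **(R3)** *For every set $T$ of at least $n^{1/3}$ firms, at most $\log^2n$ fresh workers have visited half or more of $T$.*
- **(R4)** *The window contains at most $9n$ acceptances.*
- **(R5)** *Among any $n^{0.6}$ consecutive visitors of a firm after its first $n^{0.9}$, at most nine have arrival rank at most $11$.*

*Proof.* See the Appendix. ∎

We **halt** the exploration as soon as one of (R1)–(R4) fails. A window then has $O(n)$ steps and at most $\delta^{20}n+1$ dead ends. Its rotations have total length $O(n)$, since each acceptance is used by at most one rotation.

Call a worker **$T$-good** if she is fresh and has visited less than half of $T$. Given the history, a step of the window satisfies
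$$\Pr[\text{it points at a given firm}]\le 8/(\delta n),\tag{1}$$
$$\Pr[\text{it makes at least }n/10\text{ visits}]\le\delta^{20},\tag{2}$$
$$\Pr[\text{it is a dead end}]\ge e^{-9/\delta}.\tag{3}$$
These hold because each active firm accepts with probability between $1/(13\delta n)$ and $8/(\delta n)$, and at most $\delta^{20}n$ firms are inactive.

If $T$ consists of active firms and the top worker is $T$-good, then also
$$\Pr[\text{it points into }T\text{ after fewer than }n/10\text{ visits}]\ge |T|/(1000n).\tag{4}$$
Indeed, an unvisited $f\in T$ is among her next $\lfloor\delta n/16\rfloor$ firms with probability at least $\delta/17$. The firms before it then all decline with probability at least $1/2$, and $f$ accepts with probability at least $1/(13\delta n)$.

A window has $O(\sqrt n)$ rotations longer than $\sqrt n$. By (1), each step closes a shorter one with probability at most $8/(\delta\sqrt n)$. Hence
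$$\mathbb E[\text{number of rotations in the window}]=O(\sqrt n/\delta).\tag{5}$$

For an integer $b\ge n^{1/3}$, call a step **$b$-exceptional** if the stack has more than $b$ firms and the top worker is not good for the bottom $b$ of them. Such a step follows a dead end, a rotation, or an advance into a set of at most $2\delta^{20}n$ firms determined beforehand. By (1) and (5),
$$\mathbb E[\text{number of }b\text{-exceptional steps in the window}]=O(\delta^{19}n).\tag{6}$$
For fixed $\delta$, the same bound holds with probability tending to one: apply Markov's inequality to the rotations and Chernoff's to the advances.

Put $J=\lceil\sqrt n/\delta\rceil$. The next lemma says that a worker who is not tired rarely reaches a dead end soon.

**Lemma 6.** *Suppose the top worker is not tired. The probability that she has a dead end within the next $J$ steps of the window, before any rotation longer than $J$, is at most $\delta^{18}$.*

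*Proof.* See the Appendix. ∎

For the lower bound we need to steer the exploration. Starting from a given moment, say that it **hits** $T$ at some step if:

- this step points into $T$ and leaves its worker not tired;
- no earlier step points into $T$, is a rotation, or removes the initial top firm;
- just before this step, at least $L/4$ firms above the initial top firm have partners who are not tired, where $L$ is defined next.

**Lemma 7.** *Let $\delta=\delta_0$, fix $K\ge1$, and put $b=\lceil K\sqrt n\rceil$ and $L=\lfloor\delta\sqrt n/(1000K)\rfloor$. Suppose that $\delta n^2\le N\le2.5\delta n^2$, the stack has at most $3b$ firms, and the top worker is not tired. Let $T$ be a set of active firms with $n^{1/3}\le|T|\le L$. With probability at least $L|T|/(5000n)$, the exploration hits $T$ or is halted within $L+1$ steps.*

*Proof.* See the Appendix. ∎

### 4.3 The lower bound

Let $\delta=\delta_0$, with $b$ and $L$ as in Lemma 7. We construct $\Omega(\sqrt n)$ rotations such that Lemma 4 applies to each consecutive pair.

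**Starting steps.** Call a step *starting* if $\delta n^2\le N\le2\delta n^2$, its worker is fresh, and the stack has at most $2b$ firms. Workers who are not fresh account for at most $\delta^{20}n^2$ visits, and a step makes at most $n$ visits. So at least $\delta n/2$ steps meet the first two conditions.

Consider a step with more than $2b$ firms on the stack that is not $b$-exceptional. By (4), it closes a rotation longer than $b$ with probability at least $b/(1000n)$. There are only $O(n/b)$ such rotations. By Chernoff's inequality, there are $O(n/K^2)$ such steps with probability tending to one. Choose the constant $K$ large. Together with (6), this gives at least $\delta n/4$ starting steps with probability tending to one.

**Targets.** We maintain a target set $A$ of $\lfloor L/5\rfloor$ firms. When chosen, they are active, off the stack, and matched to workers who are not tired. The first target is any such set at the first starting step. During the window, we refill an empty stack uniformly from the active firms outside $A$. This affects none of the preceding estimates.

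A firm of $A$ is *untouched* until it next accepts someone. By (R1), it stays untouched throughout the window if none of its visitors numbered $N_f+1,\dots,\lfloor13\delta n\rfloor$ has arrival rank one. These events are independent, each of probability $N_f/\lfloor13\delta n\rfloor\ge1/52$. Hence, with probability tending to one, every target keeps at least $|A|/60$ untouched firms. We halt the exploration if this fails.

**Trials.** Begin a trial at each starting step at which none is in progress. It succeeds if the following happen in order, each hit taking at most $L+1$ steps.

1. The exploration hits the untouched part of $A$, at a firm $g$.
2. It hits the remaining untouched part of $A$, when a worker $u$ points at a firm $f$.
3. The next step is a dead end, so $f$ becomes inactive and $u$ is the top worker again.
4. The exploration hits a set of $\lceil L/4\rceil$ firms that stage 1 left on the stack below $g$.

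Each of stages 1, 2 and 4 begins with a top worker who is not tired and a stack of at most $3b$ firms. By Lemma 7 and (3), a trial succeeds or is halted with conditional probability at least a constant $p>0$. A trial lasts at most $4L$ steps, so there are $\Omega(\sqrt n)$ trials. By Chernoff's inequality, $\Omega(\sqrt n)$ of them succeed with probability tending to one.

A success ends with a rotation $\rho'$ that contains $g$ and moves $u$. She visited $f$ before her new partner, and $f$ accepted her. So $(f,u)$ blocks the resulting matching. The rotation also moves at least $L/4$ workers who are not tired, and at most one of its firms stays on the stack. We can therefore choose the next target among the firms of $\rho'$.

At every success after the first, $f$ and $g$ thus belong to the rotation of the preceding success. By Lemma 4, the levels of these rotations increase strictly. Hence $d(P_n)\ge c\sqrt n$ with probability tending to one. ∎

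### 4.4 The upper bound

By Lemma 2, the exploration ends at the firm-optimal member of $V$. By Proposition 2 and symmetry, it suffices to show that this matching has expected level $O(\sqrt n)$. Levels are at most $n$, so the failure of Lemma 5 contributes $O(1)$.

Before the window of the smallest scale there are at most $\sqrt n$ dead ends. By Lemma 3, the level is then at most $\sqrt n+1$.

Once $N\ge\delta_0n^2$, estimate (1) holds with $\delta_0$ until the end. The expected number of further acceptances is at most $n\sum_{\delta_0n/4<j\le n}2/j=O(n)$. The argument for (5) gives $O(\sqrt n)$ further rotations in expectation. Each raises the level by at most one, by Lemma 3.

The windows cover the remaining steps, and the scales form a geometric sequence. So it is enough to show that the window of scale $\delta$ adds $O(\delta\sqrt n)$ to the level in expectation.

Divide the window into **blocks**, ending a block as soon as it has $J$ steps or its rotations have total length at least $J$. There are $O(\delta\sqrt n)$ blocks. By Lemma 3, it remains to bound the expected number of dead ends that are recent within their block by $O(\delta\sqrt n)$.

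Call a step **stale** if it includes a visit by a worker who is no longer fresh. There are $O(\delta^{20}n^2)$ such visits, each accepted with probability at most $8/(\delta n)$. So the expected number of stale steps is $O(\delta^{19}n)$. The same bound holds for **tired pointers**, meaning acceptances of tired workers that occur in the window or are pending on the stack at its start.

Suppose that $x$ has a recent dead end, because a rotation $\rho$ of the same block moved a firm $g$ from below $x$ to $x$ or above. The rotations of the block before this dead end have total length less than $J$. If $x$ had visited $g$ by the time of $\rho$, then (I) shows that either $\rho$ moves $x$, or $\rho$ closes at $g$ and leaves $x$ as the top worker. So one of three cases applies.

**Case 1: $x$ had not visited $g$ by the time of $\rho$.** She visits $g$ later in the block and is not accepted, although $g$ prefers her to its partner at the start of the block. By (I), the $i$th visitor in the block whom $g$ prefers to that partner has arrival rank at most $i+1$. By (R5) there are at most nine such visitors, so the arrival rank of $x$ is at most $11$.

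The course of the exploration depends on an unaccepted visit only through the fact that it was not accepted. Given the whole course, the arrival rank of such a visit is therefore uniform on at least $\delta n/4-2$ values. There are $O(\delta^{20}n)$ choices of $x$, and fewer than $J$ choices of $g$ for each. The expected contribution is $O(\delta^{19}J)$.

**Case 2: $\rho$ moves $x$ and takes her new partner off the stack.** That partner must return to the stack within the block. A given firm is placed on the stack with probability $O(1/(\delta n))$ per step.

The window has $O(J/\delta)$ such returns in expectation. By Lemma 6, those at which $x$ is not tired contribute $O(\delta^{17}J)$. If $x$ is tired, then $\rho$ used a tired pointer, and her partner returns within $J$ steps with probability $O(J/(\delta n))$. This contributes $O(\delta^{18}J)$.

**Case 3: $\rho$ leaves a nonempty stack with $x$ as the top worker.** If $x$ is not tired, (5) and Lemma 6 give a contribution of $O(\delta^{17}\sqrt n)$.

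Suppose she is tired and closed $\rho$ herself. Then her step was stale. Once a step becomes stale, it closes a rotation shorter than $J$ with probability at most $8J/(\delta n)$. This contributes $O(\delta^{18}J)$.

Otherwise, $\rho$ closes at a firm placed on the stack by a tired pointer. Put $b'=\lceil\delta^2\sqrt n\rceil$ and count these rotations in three groups.

- Those closing at one of the bottom $b'$ firms number $O(b'/\delta)=O(\delta\sqrt n)$ in expectation, by (1).
- Those closed by $b'$-exceptional steps number $O(\delta^{18}J)$ in expectation, by (1) and (6).
- For the rest, consider one stay of a firm on the stack above position $b'$. By (4), each non-exceptional step ends the stay with probability at least $b'/(1000n)$. By (1), such steps close at this firm at most $8000/(\delta b')$ times in expectation. Summing over tired pointers gives $O(\delta^{16}\sqrt n)$.

Every contribution is $O(\delta\sqrt n)$, which completes the proof of Theorem 2. ∎

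## 5 Concluding Remarks

The vNM stable set is always the core of a subprofile. Justifying it from the original core nevertheless takes $n-2$ rounds in the worst balanced market, and order $\sqrt n$ rounds in a uniformly random one.

Our lower bounds also apply to efficiency adjustment. Consider any procedure that repeatedly runs firm-proposing deferred acceptance and deletes non-cyclic envy pairs, as the simplified EADA of Tang and Yu (2014) in effect does. By Remark 1 and induction, its subprofile after $k$ rounds contains $H_k$, so its matching lies in $C_k$. Both lower bounds were proved on the firms' side. To reach the EADA outcome, such a procedure therefore needs at least $n-2$ rounds in the worst case, and at least $c\sqrt n$ rounds in $P_n$ with probability tending to one.

We have not determined whether $d(P_n)/\sqrt n$ converges to a constant. It would also be interesting to know how the typical depth changes with imbalance between the two sides or with correlated preferences.

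## Appendix: Proofs

**Proof of Proposition 1.** Pairs stable in $H_k$ belong to $H_{k+1}$, because $C_k\subseteq U(C_k)$. Trading along a cycle of $\Gamma_k$ gives a matching that every firm weakly prefers to every member of $C_k$. This matching lies in $U(C_k)$. The workers' side is symmetric.

Conversely, let $(f,w)\in\nu\in U(C_k)$ be a pair that is not stable in $H_k$. Note that $\nu\subseteq H_k$. If $w\,P_f\,\mu^k(f)$ or $f\,P_w\,\mu_W^k(w)$, then Remark 1 or its mirror image shows that the pair is cyclic. Otherwise, Remark 1 gives
$$\mu^k(f)\,P_f\,w\,P_f\,\mu_W^k(f).$$
This case is excluded by Proposition 3 of Lucero Quevedo et al. (2026), for which we give a short proof.

Take $\mu\in C_k$ maximal under $\ge$ subject to $w\,P_f\,\mu(f)$. Since $\mu\ne\mu^k$, we can eliminate a rotation and obtain $\mu'\in C_k$. By maximality, and because the pair is not stable, $\mu'(f)\,P_f\,w$. Remark 1 gives $\mu(w)\,P_w\,f\,P_w\,\mu'(w)$. So the rotation moves $w$, and $\mu'(w)$ is her best envier at $\mu$. But $f$ is a better one, a contradiction. ∎

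**Proof of Proposition 2.** Suppose that $A$ is a nonempty set of matched firms whose partners are all envied, and only by firms in $A$. Following best enviers within $A$ produces a rotation, so the matching is not firm-optimal. Taking $A=F$ at $\mu^0$ shows that $A_0\ne F$.

In $H_{k+1}$, firms outside $A_k$ envy nobody at $\mu^k$, and hence nobody at $\mu^{k+1}$. Thus $A_{k+1}\subseteq A_k$. Let $A_k\neq\emptyset$. The observation above, applied in $H_{k+1}$ at $\mu^{k+1}$, rules out $A_{k+1}=A_k$. Applied in $H_{k+1}$ at $\mu^k$, it gives $\mu^{k+1}\ne\mu^k$. This proves part 1.

Under the hypothesis of part 2, $U(C_k)$ is the set of matchings that no pair of $H_k$ blocks. This set is $C_k$, so $C_k=V$.

Under the hypothesis of part 3, part 1 and its mirror image show that both envy digraphs are acyclic. So $H_{k+1}$ consists of pairs stable in $H_k$. They are stable in $H_{k+1}$, and part 2 applies. ∎

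**Proof of Lemma 2.** Let $H$ be $E$ without the envy pairs of inactive firms. By (I), no active firm belongs to a blocking pair, so $\mu\in C(H)$. Also by (I), a worker who points does so at her best envier in $H$.

We show by induction that $H$ contains all legal pairs. At a dead end, the partner of $f_h$ has no envier in $H$, so $f_h$ lies on no envy cycle. By Remark 2, none of its envy pairs is legal, and these are the only pairs deleted. Remark 2 also gives $\mu\in V$. ∎

**Proof of Lemma 3.** Dead ends do not change the matching. By cutting the interval at its recent dead ends, we may assume that $r=0$. Let the interval lead from $\nu$, of level $k$, to $\nu'$. List the firms inactive at its end as $g_1,g_2,\dots$, in the order in which they became inactive. Let $x_1,x_2,\dots$ be their partners.

Since no dead end is recent, $\nu(g_i)=x_i$. As $x_i$ is the best legal partner of $g_i$ and $\mu^k\ge\nu$, also $\mu^k(g_i)=x_i$.

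A firm that prefers $x_i$ to its partner under $\mu^k$ also prefers her to its partner under $\nu$. It therefore preferred her to its partner at the time of her dead end. If that dead end preceded the interval, this is because firms only improve. Otherwise, it is because the dead end is not recent. So the firm was already inactive at that time.

Hence every arc of $\Gamma_k$ into $g_i$ comes from some $g_j$ with $j<i$, and no $g_i$ lies on a cycle. By Proposition 1, $H_{k+1}$ contains no envy pair of these firms. Lemma 2 now gives $\nu'\in C_{k+1}$, so $\mu^{k+1}\ge\nu'$. ∎

**Proof of Lemma 4.** We first establish a claim.

**Claim.** *Let a rotation of the exploration lead from $\nu$ to $\nu'$, and let $\lambda\in V$. If one of its firms strictly prefers $\lambda$ to $\nu$, then all of its firms weakly prefer $\lambda$ to $\nu'$.*

Let $w$ be that firm's partner under $\nu$. By Lemma 1, $\lambda(w)$ envies $w$ at $\nu$, and the pair is legal. The next firm of the rotation, $g=\nu'(w)$, therefore satisfies $g\,R_w\,\lambda(w)$. The legal pair $(g,w)$ cannot block $\lambda$, so $\lambda(g)\,R_g\,w\,P_g\,\nu(g)$. Repeating this around the rotation proves the claim.

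Let $k$ be the level of $\rho'$. The claim, applied to the shared firm, shows that $\rho$ has level at most $k$. Suppose that it has level exactly $k$.

When $\rho'$ is eliminated, $f$ is inactive by Lemma 2, so it prefers $u$ to all of its legal partners. By Lemma 1, $u$ weakly prefers her partner after $\rho'$ to $\mu^k(u)$. Thus $(f,u)$ blocks $\mu^k$, and $(f,u)\notin H_k$.

Now let $j<k$, and let $(g,w)$ be any pair broken or formed by $\rho$ or $\rho'$. This pair is legal, and the claim gives $w\,R_g\,\mu^j(g)$. By Remark 2, $g$ and $\mu^j(w)$ lie in the same strongly connected component of $\Gamma_j$. These pairs form a connected graph containing $f$ and $u$, so $f$ and $\mu^j(u)$ also lie in one component.

Therefore, if $(f,u)\in H_j$, it is a cyclic envy pair and belongs to $H_{j+1}$. Starting from $H_0=E$ gives $(f,u)\in H_k$, a contradiction. ∎

**Proof of Lemma 5.** The number of visits in deferred acceptance is dominated by the coupon collector's time (Wilson, 1972), which exceeds $3n\log n$ with probability $O(n^{-2})$. There are $O(\log\log n)$ scales, and the failure probabilities for (R1)–(R4) below are smaller than any power of $1/n$.

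**(R1).** Suppose that $N\ge\delta n^2$ and $N_f<\delta n/4$. Then at least $3\delta n^2/4$ visits were made by workers who had not yet visited $f$. Each such visit goes to $f$ with conditional probability at least $1/n$. Chernoff's inequality bounds the probability of this event by $e^{-\Omega(\delta n)}$.

Now let $N\le3\delta n^2$. A visit by a worker who is not tired goes to $f$ with probability at most $2/n$. Such visits contribute at most $6.5\delta n$ to $N_f$, except with probability $e^{-\Omega(\delta n)}$. At most $6\delta n$ workers are tired.

**(R2).** Generate the firms' lists from independent uniform scores in $[0,1]$, lower being better, and put $\theta=1/(26\delta n)$. A firm's first $\lfloor13\delta n\rfloor$ visitors all score at least $\theta$ with probability at least $0.6$, independently across firms. Using (R1), we may therefore assume that at least $n/2$ firms have partners scoring at least $\theta$ while $N\le3\delta n^2$.

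Let $t=\lfloor\delta^{20}n\rfloor$, or $t=\lfloor\sqrt n\rfloor$ for the smallest scale. Fewer than $t$ workers cease to be fresh during deferred acceptance, and each step adds at most one. If (R2) fails, there is thus a moment at which the set $Y$ of workers who are not fresh has size $t$. Let $S$ be the set of their partners.

All firms outside $S$ are active. So $\mu$ restricts to a stable matching $\mu'$ of the market without $S\cup Y$. Let $B$ be the set of firms whose partner under $\mu'$ scores at least $\theta$; then $|B|\ge0.4n$. By (I), each $w\in Y$ scores below $\theta$ with at most one firm of $B$ in the first tenth of her list.

Fix $S$, $Y$, the smaller market with its scores, and $\mu'$. The events just described are then independent for different $w\in Y$. Each has probability at most
$$e^{-\Omega(n)}+\Pr[\mathrm{Bin}(\lceil0.03n\rceil,\theta)\le1]\le e^{-1/(1000\delta)}.$$
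A uniformly random balanced market of size $m$ has $O(m\log m)$ stable matchings in expectation (Pittel, 1989). The total probability is therefore at most
$$n^2(en/t)^{2t}e^{-t/(1000\delta)}\le n^2e^{-t}.$$

**(R3).** A worker has at least half of $T$ in the first tenth of her list with probability at most $2^{|T|}10^{-|T|/2}\le e^{-0.4|T|}$. For $k=\lceil\log^2n\rceil$, a union bound gives failure probability at most $\sum_{s\ge n^{1/3}}n^{s+k}e^{-0.4sk}$.

**(R4).** By (R1), an acceptance in the window is a $j$th visit with $\delta n/4<j\le13\delta n$ and arrival rank at most two. The number of such visits is a sum of independent indicators with mean $(2\log52+o(1))n<8n$. Chernoff's inequality applies.

**(R5).** A union bound gives failure probability at most $n^2(11n^{0.6}/n^{0.9})^{10}=O(1/n)$. ∎

**Proof of Lemma 6.** For $m\le J$, let $p_m$ be the supremum of the stated probability over all histories, with $m$ steps allowed in place of $J$. Then $p_0=0$. Let $x$ be the top worker, and exclude the following events.

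- One of her next two steps makes at least $n/10$ visits, or points at a firm whose partner is not fresh.
- One of these two steps closes a rotation of length at most $J$.
- Within $m$ steps, another worker points at the current partner of $x$ or at the firm at which $x$ is pointing, or the partner of $x$ is used to refill the stack.

By (1) and (2), their total probability is at most
$$2\delta^{20}+16\delta^{19}+O(J/(\delta n))\le\delta^{18}/2.$$

Outside these events, $x$ can have a dead end of the stated kind only after making two advances and returning to the top after each. A rotation cannot bring her back to the top. So each advance is followed by a dead end of the fresh worker whom it placed on top. Hence $p_m\le\delta^{18}/2+p_{m-1}^2$, and $p_m\le\delta^{18}$ follows by induction. ∎

**Proof of Lemma 7.** We may assume that halting within $L+1$ steps has probability at most $0.4$. Consider the next $L$ steps.

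Call it an *accident* if a step points into $T$ or into the stack, or if the initial top worker has a dead end. The stack and $T$ together contain at most $4b$ firms. By (1) and Lemma 6, an accident has probability at most $32Lb/(\delta n)+\delta^{18}<0.05$.

Call a step *bad* if it is a dead end, makes at least $n/10$ visits, or advances to a firm whose partner is not $T$-good. Before the first accident, every dead end belongs to a worker placed on top by one of these $L$ steps. By (1), (2) and Lemma 6, the expected number of bad steps before the first accident is $O(\delta^{18}L)$. So with probability at least $1/2$, the $L$ steps include no halt, no accident, and at most $L/100$ bad steps.

For $L/2\le m\le L$, let $G_m$ be the event that the first $m$ steps have these three properties and that step $m$ is not bad. Then $\sum_m\Pr[G_m]\ge0.24L$.

On $G_m$, the top worker is $T$-good and all firms of $T$ are still active. At least $m-L/50$ firms lie above the initial top firm. The partner of such a firm can be tired only if she arrived by a bad step, made a bad step, or returned to the top after a dead end. Each bad step accounts for at most two of these workers. So at least $L/2-L/25\ge L/4$ of them are not tired.

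By (4), given $G_m$, step $m+1$ hits $T$ with probability at least $|T|/(1000n)$. These hits are disjoint events for different $m$, and summing over $m$ proves the lemma. ∎
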